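\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\def\RR{\mathbb{R}}
\def\NN{\mathbb{N}}
\def\XX{\mathbb{X}}
\def\UU{\mathbb{U}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cP{\mathcal{P}}
\def\cZ{\mathcal{Z}}
\def\rS{\mathrm{S}}
\def\e{\mathrm{e}}
\def\de{\mathrm{d}}
\def\uU{\underline{U}}
\let\epsilon\varepsilon

\title{A Short Proof of the Generalization Bound\\ for Triply Quantized Transformer Training}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the excess-risk bound of Akman, Saldi and Y\"uksel for Transformers trained by quantized dynamic programming. The sampling error is bounded by counting the input-output maps of the quantized model and applying Hoeffding's inequality. The three quantization errors are bounded together by one recursion in the $1$-Wasserstein distance. We obtain their inequality for every law on pairs of token sequences, with explicit constants and with no relation between the sample size and the quantization levels. The same argument covers arbitrary laws on pairs of probability measures, with a modified measure-quantization term. An example shows that, in this generality, the term has to be modified.
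\end{abstract}

\noindent{\bf Key words.} Transformers, excess risk, quantization, Hoeffding's inequality, couplings

\smallskip
\noindent{\bf MSC codes.} Primary 93E20; Secondary 68T07, 49Q22.

\section{Introduction}
A Transformer \cite{vaswani} moves the empirical measure of a sequence of tokens through finitely many layers, with the weights acting as controls. When the tokens, the measures and the weights are all quantized, training becomes a finite control problem that dynamic programming solves exactly \cite{ASYtrain}. The weights found in this way have seen only a finite sample and a rounded model, so one asks: {\em How close to optimal are they for the original model under the true law?}

Akman, Saldi and Y\"uksel answer this with an explicit high-probability bound \cite[Theorem~4.4]{ASY}. Their proof takes place in a Wasserstein space of laws on pairs of measures. They show by duality that the value function is Lipschitz on this space, estimate the mean distance from the empirical law to the true one, and apply McDiarmid's inequality. The quantizers are then removed one at a time, using an intermediate model and estimates from \cite{ASYtrain}.

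In this paper, we prove the bound without any metric on laws. The argument rests on two observations. First, a quantized Transformer with $J$ measure-states computes one of at most $J^J$ maps, however many weights are available. A union bound over these maps already gives the sampling term of \cite{ASY}. Second, both a layer and the squared $2$-Wasserstein loss are Lipschitz in the $1$-Wasserstein distance, in which rounding errors are immediate to estimate. The exact and quantized trajectories can therefore be compared directly.

\subsection{Related Work}
The ingredients come from three lines of work.
\smallskip

\noindent{\bf Control-theoretic training of Transformers:} The lifted model and the triply quantized scheme are introduced in \cite{ASYtrain}, and the scheme is applied to token prediction in \cite{AFSY}. The inequality we prove is due to \cite{ASY}, which contains the only earlier proof known to us.
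\smallskip

\noindent{\bf Finite hypothesis classes:} Combining Hoeffding's inequality \cite{hoeffding} with a union bound over a discretized class is a textbook method \cite[Chapter~4]{SSBD}. The closest work in strategy is that of Huan and Yuan \cite[Theorems~4.1 and~4.5]{HY}. They pair this method with a discrete Gr\"onwall estimate to compare residual Transformers with their continuous-depth limit. Their union bound runs over weight sequences. To recover the bound of \cite{ASY}, whose sampling term does not depend on the weight grid, we count maps instead.
\smallskip

\noindent{\bf Stability by coupling:} Propagating a coupling through mean-field dynamics goes back to Dobrushin \cite{dobrushin}. Wasserstein--Lipschitz estimates for attention on compact sets appear in \cite{VBT,CAP,ASYtrain}, and Lemma~\ref{lem:layer} is a version of them, proved here in full. The gluing argument for the stability of an optimal transport cost is also known; it is the ``shadow'' construction of Eckstein and Nutz \cite{EN}.

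\subsection{Our contributions}
\begin{itemize}
\item[(I)] {\bf A short proof.} Theorem~\ref{thm:main} follows from one counting argument (Proposition~\ref{prop:count}) and two coupling estimates (Lemmata~\ref{lem:layer} and~\ref{lem:compare}). No result of \cite{ASY,ASYtrain} is used, and no regularity of the quantized flow is needed. The growth conditions of \cite[Assumption~4.2]{ASY} are dropped.
\item[(II)] {\bf The range of validity.} The inequality of \cite{ASY} is proved for all laws that generate data sets of token sequences, and for all laws whatsoever when the measure grid is fine enough. Its unrestricted extension to diffuse measures, asserted in \cite[Remark~4.6]{ASY}, is false (Section~\ref{sec:examples}). The bound \eqref{eq:general} replaces it.
\end{itemize}

\subsection{Notation and standard facts}\label{sec:facts}
We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\cP(E)$ for the Borel probability measures on $E$. The proof uses the following two facts.
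\begin{itemize}
\item {\em Hoeffding's inequality} \cite[Theorem~2]{hoeffding}: if $Y_1,\dots,Y_K$ are i.i.d.\ with values in an interval of length $b$, and $t>0$, then $\EE Y_1-\frac1K\sum_jY_j>bt$ has probability at most $\e^{-2Kt^2}$.
\item {\em Couplings} \cite[Chapter~1 and Theorem~4.1]{villani}: on a compact metric space, optimal couplings exist. Moreover, two joint laws that share a marginal can be realized on one probability space with the corresponding variable in common (gluing).
\end{itemize}

\section{The Lifted Model and Its Quantization}\label{sec:model}
This section recalls the setting of \cite[Sections~2 and~3]{ASY}.

\subsection{Lifted dynamics and value function}
Fix a sequence length $N$, a depth $T$, a token space $\rS\subset\RR^d$ and $\lambda>0$. The space of tokens with positions is $\XX:=\{1/N,2/N,\dots,1\}\times\rS$, with the metric
\[
c_\lambda\big((p,x),(p',x')\big):=\big(|x-x'|^2+\lambda|p-p'|^2\big)^{1/2}.
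\]
Let $\Delta$ be its diameter, and let $W_1\le W_2$ be the associated Wasserstein distances on $\cP(\XX)$. In \cite{ASY}, $W_2$ is written $W_{2,\lambda}$.

The weights $U=(W,A,b,Q,K,V)$ of a layer range over a set $\UU$, and $\|U\|$ is the Euclidean norm of all their entries. Given a $1$-Lipschitz activation $\sigma$ and $\beta\in\RR$, put
\[
F(x,U,\mu):=W\sigma(Ax+b)+\frac{\int\mu_\rS(\de z)\,\e^{\beta\langle Qx,Kz\rangle}\,Vz}{\int\mu_\rS(\de z)\,\e^{\beta\langle Qx,Kz\rangle}},
\qquad f\big((p,x),U,\mu\big):=\big(p,F(x,U,\mu)\big),
\]
where $\mu_\rS$ is the $\rS$-marginal of $\mu\in\cP(\XX)$.

\begin{assumption}\label{ass}
The sets $\rS$ and $\UU$ are compact, and $f$ maps $\XX\times\UU\times\cP(\XX)$ into $\XX$.
\end{assumption}

These are the standing hypotheses of \cite{ASY}, where the second is part of the definition of $f$. We impose them throughout. Let $\Phi(\mu,U)$ be the image of $\mu$ under $f(\cdot,U,\mu)$. For $\uU=(U_0,\dots,U_{T-1})\in\UU^T$, let $\Phi_T(\mu,\uU)$ be the result of applying these $T$ layers in order. The risk under a law $\PP$ on $\cZ:=\cP(\XX)^2$ is
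\[
V(\PP,\uU):=\int_\cZ\PP(\de\mu,\de\nu)\,W_2\big(\Phi_T(\mu,\uU),\nu\big)^2 .
\]
We call $\PP$ a {\em sequence law} if it is concentrated on pairs of the form
\[
\mu=\frac1N\sum_{i=1}^N\delta_{(i/N,\,x^i)},\qquad \nu=\frac1N\sum_{i=1}^N\delta_{(i/N,\,y^i)}.
\]
This is automatic when the samples from $\PP$ are lifted from a data set in $\rS^N\times\rS^N$, as in \cite[Section~3]{ASY}.

\subsection{Triply quantized model}
Fix $\ell,n,m\in\NN$. Ties below are broken by fixed measurable rules.
\begin{itemize}
\item {\em States.} Let $\rS_n\subseteq\rS$ be a finite $1/n$-net and $\XX_n:=\{1/N,\dots,1\}\times\rS_n$. The map $Q_n:\XX\to\XX_n$ keeps the position and sends the token to a nearest point of $\rS_n$.
\item {\em Actions.} Let $\UU_m\subseteq\UU$ be a finite $1/m$-net.
\item {\em Measures.} Let $\cP^{(\ell)}(\XX_n)$ consist of the probability measures on $\XX_n$ whose masses are multiples of $1/\ell$. Reznik's quantizer $R_\ell:\cP(\XX_n)\to\cP^{(\ell)}(\XX_n)$ \cite[Algorithm~1]{reznik} amounts to rounding each mass down to such a multiple, and then adding $1/\ell$ at the points with the largest remainders until the total is $1$.
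\end{itemize}
The map $R_\ell$ changes each mass by less than $1/\ell$, and leaves multiples of $1/\ell$, including $0$, unchanged. It therefore fixes Dirac measures, and moves a total mass of at most $k/(2\ell)\le(k-1)/\ell$ when there are $k\ge2$ atoms. All we use is the consequence
\begin{equation}\label{eq:round}
R_\ell=\mathrm{id}\ \text{ on }\cP^{(\ell)}(\XX_n),\qquad
W_1(\xi,R_\ell\xi)\le\frac{\Delta(k-1)}{\ell}\ \text{ if $\xi$ has at most $k$ atoms.}
\end{equation}

Write $q\mu:=R_\ell(\mu\circ Q_n^{-1})$. The quantized layer is $\Phi^{\ell,n}(\hat\mu,U):=q\,\Phi(\hat\mu,U)$, and $\Phi^{\ell,n}_T$ denotes the composition of $T$ such layers. (In \cite{ASY}, the projection onto $\XX_n$ that must precede $R_\ell$ here is left implicit.) Let $\cZ^{\ell,n}:=\cP^{(\ell)}(\XX_n)^2$, and let $D_{\ell,n}\le2\Delta$ be its diameter for the sum of the $W_2$-distances in the two coordinates. For $\uU\in\UU_m^T$ and $\hat P\in\cP(\cZ^{\ell,n})$, define
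\[
h_{\uU}(\hat\mu,\hat\nu):=W_2\big(\Phi_T^{\ell,n}(\hat\mu,\uU),\hat\nu\big)^2,
\qquad V^{\ell,n}(\hat P,\uU):=\int h_{\uU}\,\de\hat P .
\]
Finally, let $(\mu^j,\nu^j)$, $j=1,\dots,K_r$, be i.i.d.\ with law $\PP$. Denote the common law of the pairs $(q\mu^j,q\nu^j)$ by $\hat\PP^{\ell,n}$, and their empirical measure by $\hat\PP_r^{\ell,n}$. A {\em training minimizer} is any minimizer $\uU^*$ of $V^{\ell,n}(\hat\PP_r^{\ell,n},\cdot)$ over $\UU_m^T$.

\section{Sampling Error for the Triply Quantized Model}
This section contains the probabilistic part of the proof. For $\delta\in(0,1)$, set
\[
J:=|\cP^{(\ell)}(\XX_n)|=\sqrt{|\cZ^{\ell,n}|},\qquad
H:=\min\{J^J,|\UU_m|^T\},\qquad
\gamma:=\frac{D_{\ell,n}^2}{2}\sqrt{\frac{\log(H/\delta)}{2K_r}} .
\]

\begin{proposition}\label{prop:count}
With probability at least $1-\delta$, every training minimizer satisfies
\[
V^{\ell,n}(\hat\PP^{\ell,n},\uU^*)\le\min_{\uU\in\UU_m^T}V^{\ell,n}(\hat\PP^{\ell,n},\uU)+\gamma .
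\]
\end{proposition}
\begin{proof}
The loss $h_{\uU}$ takes values in $[0,D_{\ell,n}^2/4]$. It is determined by $\Phi_T^{\ell,n}(\cdot,\uU)$, a map from a $J$-element set to itself, so there are at most $H$ distinct losses. Fix a nonrandom $\uU^\circ$ attaining the minimum above. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
\[
\int(h_{\uU}-h_{\uU^\circ})\,\de\hat\PP^{\ell,n}\le\int(h_{\uU}-h_{\uU^\circ})\,\de\hat\PP_r^{\ell,n}+\gamma
\qquad\text{for all }\uU\in\UU_m^T .
\]
For $\uU=\uU^*$, the integral on the right is at most $0$.
\end{proof}

\section{Excess Risk for the Base Model}
We first estimate one layer and then iterate. Let $M\ge1$ be an upper bound for $|\sigma(0)|$, for $|x|$ on $\rS$, and for $\|U\|$ on $\UU$. Put
\[
\kappa:=|\beta|M^4,\qquad L_f:=5M^2+M(1+4\kappa)\e^{2\kappa},\qquad L_\Phi:=1+2L_f .
\]

\begin{lemma}\label{lem:layer}
For all $\mu,\mu'\in\cP(\XX)$ and $U,U'\in\UU$,
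\[
W_1\big(\Phi(\mu,U),\Phi(\mu',U')\big)\le L_\Phi W_1(\mu,\mu')+L_f\|U-U'\| .
\]
\end{lemma}
\begin{proof}
Let $(X,X')$ be a $W_1$-optimal coupling of $\mu$ and $\mu'$, with $\rS$-components $Z,Z'$. Fix $x,x'\in\rS$ and put $s:=|x-x'|+\|U-U'\|+W_1(\mu,\mu')$. The attention term of $F(x,U,\mu)$ is $a:=\EE[gVZ]/\EE g$, where $g:=\e^{\beta\langle Qx,KZ\rangle}\in[\e^{-\kappa},\e^{\kappa}]$. Define $a'$ and $g'$ likewise. Since $\EE[g'(V'Z'-a')]=0$,
\[
(a-a')\,\EE g=\EE\big[g\,(VZ-V'Z')\big]+\EE\big[(g-g')(V'Z'-a')\big].
\]
Changing one factor at a time gives $\EE|VZ-V'Z'|\le Ms$ and $\EE|g-g'|\le2|\beta|M^3\e^\kappa s$. Also $|V'Z'-a'|\le2M^2$. Hence $|a-a'|\le M(1+4\kappa)\e^{2\kappa}s$. As $|\sigma(Ax+b)|\le3M^2$, the feed-forward terms differ by at most $3M^2s+M(Ms+s)\le5M^2s$. Thus
\begin{equation}\label{eq:F}
|F(x,U,\mu)-F(x',U',\mu')|\le L_f\big(|x-x'|+\|U-U'\|+W_1(\mu,\mu')\big).
\end{equation}
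Since $f$ keeps positions, it follows that
\begin{equation}\label{eq:f}
c_\lambda\big(f(X,U,\mu),f(X',U',\mu')\big)\le(1+L_f)\,c_\lambda(X,X')+L_fW_1(\mu,\mu')+L_f\|U-U'\| .
\end{equation}
The pair on the left couples $\Phi(\mu,U)$ with $\Phi(\mu',U')$, so taking expectations finishes the proof.
\end{proof}

Let $k$ be an integer such that $\mu\circ Q_n^{-1}$ and $\nu\circ Q_n^{-1}$ have at most $k$ atoms each, for $\PP$-almost every $(\mu,\nu)$. One can take $k=N$ for a sequence law, and $k=|\XX_n|$ for any law. Define
\[
\epsilon:=\frac1n+\frac{\Delta(k-1)}{\ell},\qquad G:=\sum_{t=0}^{T-1}L_\Phi^t,\qquad B_T:=2\Delta L_fG .
\]
The next lemma treats all three quantizers at once.

\begin{lemma}\label{lem:compare}
If $\uU\in\UU^T$ and $\uU'\in\UU_m^T$ satisfy $\|U_t-U_t'\|\le\eta$ for all $t$, then
\[
\big|V(\PP,\uU)-V^{\ell,n}(\hat\PP^{\ell,n},\uU')\big|\le4\Delta L_\Phi^T\epsilon+B_T\eta .
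\]
\end{lemma}
\begin{proof}
We first note that, for all $\xi,\xi',\zeta,\zeta'\in\cP(\XX)$,
\begin{equation}\label{eq:glue}
\big|W_2(\xi,\zeta)^2-W_2(\xi',\zeta')^2\big|\le2\Delta\big(W_1(\xi,\xi')+W_1(\zeta,\zeta')\big).
\end{equation}
Indeed, glue a $W_2$-optimal coupling $(X,Y)$ of $\xi,\zeta$ to $W_1$-optimal couplings $(X,X')$ of $\xi,\xi'$ and $(Y,Y')$ of $\zeta,\zeta'$. Take expectations in
$c_\lambda(X',Y')^2\le c_\lambda(X,Y)^2+2\Delta\big(c_\lambda(X,X')+c_\lambda(Y,Y')\big)$, and use symmetry.

Now fix a pair $(\mu,\nu)$ for which the bound $k$ holds. By \eqref{eq:round}, $W_1(\mu,q\mu)$ and $W_1(\nu,q\nu)$ are at most $\epsilon$. Let $\mu_t$ be the exact trajectory from $\mu$ under $\uU$, let $\hat\mu_t$ be the quantized trajectory from $q\mu$ under $\uU'$, and put $e_t:=W_1(\mu_t,\hat\mu_t)$. The masses of $\hat\mu_t$ are multiples of $1/\ell$, and so are those of any image of it. Hence $R_\ell$ acts trivially inside every layer, and $q$ moves $\Phi(\hat\mu_t,U_t')$ by at most $1/n\le\epsilon$ in $W_1$. Lemma~\ref{lem:layer} gives
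\[
e_0\le\epsilon,\qquad e_{t+1}\le L_\Phi e_t+L_f\eta+\epsilon .
\]
Therefore $e_T\le L_\Phi^T\epsilon+G(L_f\eta+\epsilon)$. Moreover, $G+1\le L_\Phi^T$ because $L_\Phi\ge2$. By \eqref{eq:glue},
\[
\big|W_2(\mu_T,\nu)^2-W_2(\hat\mu_T,q\nu)^2\big|\le2\Delta(e_T+\epsilon)\le4\Delta L_\Phi^T\epsilon+B_T\eta .
\]
It remains to integrate with respect to $\PP$.
\end{proof}

We can now prove the main result. Inequality \eqref{eq:main} is the one stated in \cite[Theorem~4.4]{ASY}.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\PP\in\cP(\cZ)$, $\ell,n,m,K_r\in\NN$ and $\delta\in(0,1)$ be arbitrary. With probability at least $1-\delta$, every training minimizer satisfies
\begin{equation}\label{eq:general}
V(\PP,\uU^*)\le\inf_{\uU\in\UU^T}V(\PP,\uU)+\gamma+8\Delta L_\Phi^T\Big(\frac1n+\frac{\Delta(k-1)}{\ell}\Big)+\frac{B_T}{m}.
\end{equation}
Put $L:=2\Delta L_\Phi^T$ and $C_T:=4\Delta(1+2\Delta\sqrt N)$. If $\PP$ is a sequence law, then on the same event
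\begin{equation}\label{eq:main}
\begin{split}
V(\PP,\uU^*)\le\inf_{\uU\in\UU^T}V(\PP,\uU)&+2L\bigg(\frac{D_{\ell,n}\sqrt{|\cZ^{\ell,n}|}}{2\sqrt{K_r}}+D_{\ell,n}\sqrt{\frac{\log(1/\delta)}{2K_r}}\bigg)\\
&+2C_T(4+L_\Phi^T)\Big(\frac1n+\rho_{\ell,n}\Big)+B_T\frac{\sqrt T}{m},
\end{split}
\end{equation}
where $\rho_{\ell,n}:=\ell^{-1}\big(\lfloor|\XX_n|/2\rfloor\,\lceil|\XX_n|/2\rceil\,/\,|\XX_n|\big)^{1/2}$. The same holds for every $\PP\in\cP(\cZ)$ if $\ell\ge n|\XX_n|$.
\end{theorem}
\begin{proof}
Write $\alpha:=4\Delta L_\Phi^T\epsilon$. Given $\uU\in\UU^T$, choose $\uU'\in\UU_m^T$ within $1/m$ of it in every layer. On the event of Proposition~\ref{prop:count}, Lemma~\ref{lem:compare} with $\eta=0$ and then with $\eta=1/m$ gives
\begin{align*}
V(\PP,\uU^*)&\le V^{\ell,n}(\hat\PP^{\ell,n},\uU^*)+\alpha\\
&\le V^{\ell,n}(\hat\PP^{\ell,n},\uU')+\gamma+\alpha
\le V(\PP,\uU)+\gamma+2\alpha+\frac{B_T}{m}.
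\end{align*}
Taking the infimum over $\uU$ proves \eqref{eq:general}.

To deduce \eqref{eq:main}, we compare terms. Since $\log H\le J\log J\le J^2/2$ and $D_{\ell,n}/2\le\Delta\le2L$,
\[
\gamma\le2LD_{\ell,n}\bigg(\frac{J}{2\sqrt{K_r}}+\sqrt{\frac{\log(1/\delta)}{2K_r}}\bigg).
\]
Next, $\ell^2\rho_{\ell,n}^2\ge(|\XX_n|^2-1)/(4|\XX_n|)\ge(N-1)/4$, so $(N-1)/\ell\le2\sqrt N\rho_{\ell,n}$. For a sequence law, the choice $k=N$ thus gives $\epsilon\le1/n+2\Delta\sqrt N\rho_{\ell,n}$. If $\ell\ge n|\XX_n|$, the choice $k=|\XX_n|$ gives $\epsilon\le(1+\Delta)/n$. In both cases $\alpha\le C_TL_\Phi^T(1/n+\rho_{\ell,n})$.
\end{proof}

\begin{remark}[The constants]
None of $L,L_\Phi,B_T,C_T$ depends on $\PP,\ell,n,m,K_r$ or $\delta$, and they meet the specifications in \cite{ASY}. There, $L_f$ is a Lipschitz constant of $f$ in the weights, as in \eqref{eq:F}, and $L_\Phi$ is a $W_2$-Lipschitz constant of $\Phi(\cdot,U)$. Ours is one, since \eqref{eq:f} holds pointwise and we may take its $L^2$-norm under a $W_2$-optimal coupling. The constants $L$ and $B_T$ are obtained from these two by the formulas of \cite{ASY}. Of $C_T$ it is required only that it dominate a sum of two $W_2$-distances. We use our own explicit values, not the expressions for $L_f$ and $L_\Phi$ quoted in \cite[Remark~4.8]{ASY}. Our $C_T$ depends on $N$, and Section~\ref{sec:examples} shows that some such dependence is necessary.
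\end{remark}

\begin{remark}[Nearest-point quantizers]
In \cite{ASY}, $R_\ell$ is also described as selecting a $W_2$-nearest element of $\cP^{(\ell)}(\XX_n)$. That is in general a different map, but it satisfies \eqref{eq:round} too, so Theorem~\ref{thm:main} covers it. To see this, regard a nearest element to $\xi$ as $\ell$ particles of mass $1/\ell$. Couple them to the $k$ atoms of $\xi$ by a $W_2$-optimal vertex of the transportation polytope. A vertex has at most $k+\ell-1$ nonzero entries, so at most $k-1$ particles receive mass from several atoms. Every other particle sits at its atom, since otherwise moving it there would lower the cost. The mass that moves is thus at most $(k-1)/\ell$.
\end{remark}

\begin{remark}[Rate in the sample size]
Suppose that a layer has $w$ scalar weights. A maximal $1/m$-separated set $\UU_m$ has at most $(1+2Mm)^w$ points, by comparing volumes, so $\log H\le Tw\log(1+2Mm)$. For a sequence law and $\ell=n=m=\lceil\sqrt{K_r}\rceil$, the excess risk in \eqref{eq:general} is then $O(\sqrt{\log(K_r/\delta)/K_r})$, with a constant depending only on the model.
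\end{remark}

\section{Limits of the Measure-Quantization Term}\label{sec:examples}
This section is not needed for the proof. It explains the form of Theorem~\ref{thm:main}. The number $\rho_{\ell,n}$ is the covering radius of $\cP^{(\ell)}(\XX_n)$ for the Euclidean distance between vectors of masses \cite[Proposition~2]{reznik}. It is used as a bound on a Wasserstein distance in \cite[Lemma~4.3]{ASY}, but it can be small even when $R_\ell$ moves most of the mass a long way.

\begin{proposition}
Let $R_\ell$ be Reznik's quantizer, with ties resolved in favor of earlier positions. Even when $\ell/\sqrt{|\XX_n|}\to\infty$ and $K_r$ is arbitrarily large, \eqref{eq:main} cannot hold
\begin{itemize}
\item[(i)] for all $\PP\in\cP(\cZ)$, with constants independent of $\ell,n,m,K_r$;
\item[(ii)] for all sequence laws, with constants independent of $\PP,N,\ell,n,m,K_r$.
\end{itemize}
\end{proposition}
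\begin{proof}
Take $d=T=1$ and $\rS=[0,1]$. Let all weights vanish except the value matrix, a scalar $v\in[0,1]$. Then $F$ is $v$ times the mean of $\mu_\rS$, and Assumption~\ref{ass} holds. Let $m=n$, and use the grid $\{0,1/n,\dots,1\}$ for both tokens and weights. Let $\PP$ be a point mass at $(\mu,\nu)$, where $\mu$ is the sequence with all tokens equal to $1$. Both the exact and the quantized layer send these tokens to $v$. The training problem does not depend on $K_r$, so the sampling term can be made as small as we like. It suffices to keep the excess risk away from $0$ while $n\to\infty$ and $\ell/\sqrt{|\XX_n|}\to\infty$, because then $\rho_{\ell,n}\to0$.

{\bf Part (i).} Let $N=1$, let $\nu_\rS$ have density $2y$, and let $\ell=\lfloor n^{3/4}\rfloor$. The cell of $j/n$ has mass $2j/n^2$ for $0<j<n$, and each end cell has mass less than $1/n$. Once $\ell<n/2$, all masses are below $1/\ell$, and $R_\ell$ retains the $\ell$ heaviest cells, namely $j=n-\ell,\dots,n-1$. A training minimizer is a grid point nearest to the mean of $(q\nu)_\rS$, and hence tends to $1$. The true risk is $(v-\frac23)^2+\frac1{18}$, so the excess risk tends to $\frac19$.

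{\bf Part (ii).} Let $\ell=n^2$ and $N=2\ell$. Let the labels be $1$ in the first $\ell$ positions and $0$ in the others. Rounding retains the first $\ell$ positions, so $q\mu=q\nu$, and $v=1$ is a training minimizer. The true risk is $(v-\frac12)^2+\frac14$, so the excess risk is $\frac14$.
\end{proof}

\section{Conclusion}
The generalization bound for triply quantized training follows from a count of input-output maps and a single error recursion. The argument gives the inequality of \cite{ASY} for all sequence laws, at all sample sizes and quantization levels, together with the bound \eqref{eq:general} for arbitrary laws.

Two limitations of the original result remain: the token and weight spaces must be compact, and the approximation constants grow exponentially with depth. We have not considered the distributionally robust problem of \cite[Section~5]{ASY}, where the metric on laws is part of the formulation.

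\end{document}
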